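# An elementary proof of the functional limit theorem for the local estimator of the conditional stable tail dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escobar-Bach, Goegebeur & Guillou (2018) showed that a kernel estimator of the conditional stable tail dependence function, computed at a fixed interior covariate value with estimated conditional margins, has a Gaussian process limit. We give a short, self-contained proof of this theorem under their second order, Hölder and bandwidth conditions. The estimator is squeezed between two small shifts of one continuous process built from the true margins, and that process is handled by Kolmogorov's dyadic argument. No Vapnik–Červonenkis theory and no uniform consistency theorem for kernel estimators are used. As a by-product, the kernel may be any bounded density supported in the unit ball, and the covariate density need only be continuous and positive at the point of interest.

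**Keywords:** conditional stable tail dependence function, estimated margins, Kolmogorov's criterion, weak convergence.

## 1 Introduction

The dependence between the extremes of a random vector is encoded in its stable tail dependence function. The limit theory of the empirical estimator of this function goes back to Huang (1992); see also Drees & Huang (1998) and Einmahl *et al.* (2012).

Suppose that a covariate $X\in\mathbb R^p$ accompanies the response $Y=(Y^{(1)},\dots,Y^{(d)})$, and that the conditional distribution functions $F_j(\cdot|x)$ of $Y^{(j)}$ given $X=x$ are continuous. For $y\in\mathbb R_+^d$ put
$$
A_{t,y}:=\big\{1-F_j(Y^{(j)}|X)\le y_j/t\ \text{ for some } j\big\}.
$$
The conditional stable tail dependence function is
$$
L(y|x):=\lim_{t\to\infty}t\,\mathbb P(A_{t,y}\mid X=x).
$$
Gardes & Girard (2015) proved asymptotic normality of an estimator of the closely related conditional tail copula. Escobar-Bach *et al.* (2018), hereafter EGG, proposed a kernel estimator of $L(\cdot|x_0)$, and Escobar-Bach *et al.* (2020) developed a bias-corrected version. The main result of EGG is their Theorem 2.3. Under second order, Hölder and bandwidth conditions, it gives weak convergence of the estimator as a process when the margins are estimated.

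The proof in EGG, which is the only one we know, has three technical ingredients:

- a Donsker theorem for changing function classes (van der Vaart, 1998), verified through Vapnik–Červonenkis (VC) bounds;
- a uniform rate for the kernel estimators of the margins, imported from earlier work and requiring the VC-type kernel condition of Giné & Guillou (2002);
- the theory of empirical processes indexed by estimated functions (van der Vaart & Wellner, 2007), with a second entropy calculation.

We dispense with all three. Let $m=kh^p$ be the effective number of extreme observations, and average the indicators in the estimator over a shift of length $\varepsilon$. If $\varepsilon\ge1/m$, the resulting continuous process satisfies Kolmogorov's increment condition at every scale. If $\varepsilon$ also dominates the rescaled error in the margins, then by monotonicity the estimator lies between two shifts of that process, up to a term of order $\sqrt m\,\varepsilon$. The bandwidth condition of EGG allows both requirements with $\sqrt m\,\varepsilon\to0$. The margins matter only at the observations that receive positive weight, so a union bound controls them. Beyond elementary inequalities, we use only the Lindeberg central limit theorem, Slutsky's lemma and the usual criterion for weak convergence of continuous processes.

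The individual devices are classical. Replacing an empirical process by a continuous one appears in Billingsley (1968) and Marckert (2008). Lipschitz approximations of indicators are central to Dehling *et al.* (2009) and Durieu & Tusche (2014). The dyadic argument is Kolmogorov's, and the exponential bounds follow Bernstein and Chernoff. Enclosing an estimated set between deterministic ones is a familiar step in multivariate extremes, and EGG use it to construct envelope functions. Our bias and covariance calculations are also variants of theirs. The contribution here is to let a single smoothing, at a suitable scale, deal with both tightness and the estimated margins.

Section 2 contains the conditions and the results, first for known and then for unknown margins. The proofs are given in the Appendix. As the estimator is unchanged, we refer to EGG for its numerical behaviour.

## 2 Estimator and asymptotic properties

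Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X$ has density $f$ with support $S_X$. A version of the conditional law of $Y$ given $X=x$ is fixed throughout. We write $\|\cdot\|$ for a norm on $\mathbb R^p$, $B_x(r)$ for its closed balls, $|\cdot|$ for the maximum norm on $\mathbb R^d$, and $\mathbf 1:=(1,\dots,1)$.

Fix $T>0$ and $x_0\in\mathrm{Int}(S_X)$. The following conditions are to hold for some $r>0$ with $B_{x_0}(r)\subset S_X$, and for some positive constants $H,\eta_L,\eta_\alpha$.

**Second order condition.** *There are positive functions $\alpha_x$ with $\alpha_x(t)\to0$ as $t\to\infty$, and a continuous function $(x,y)\mapsto M_x(y)$ on $B_{x_0}(r)\times[0,T]^d$, such that, uniformly on this set,*
$$
\lim_{t\to\infty}\frac{t\,\mathbb P(A_{t,y}\mid X=x)-L(y|x)}{\alpha_x(t)}=M_x(y).
$$

**Assumption $(\mathcal D_0)$.** *$f$ is continuous at $x_0$ and $f(x_0)>0$.*

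**Assumption $(\mathcal L)$.** *$|L(y|x)-L(y|z)|\le H\|x-z\|^{\eta_L}$ for $x,z\in B_{x_0}(r)$ and $y\in[0,T]^d$.*

**Assumption $(\mathcal A)$.** *$|\alpha_x(t)-\alpha_z(t)|\le H\|x-z\|^{\eta_\alpha}$ for $x,z\in B_{x_0}(r)$ and $t>0$.*

**Assumption $(\mathcal K_1)$.** *$K$ is a bounded probability density on $\mathbb R^p$ that vanishes outside $B_0(1)$.*

**Assumption $(\mathcal R)$.** *The positive sequences $k=k_n$ and $h=h_n$ satisfy $k/n\to0$, $h\to0$, $m:=kh^p\to\infty$ and*
$$
\sqrt m\,h^{\min(\eta_L,\eta_\alpha)}\to0,\qquad \sqrt m\,\alpha_{x_0}(n/k)\to\lambda_{x_0}\in[0,\infty).
$$

We call these six the *standing conditions*. With the convention $0/0=0$ used throughout, put
$$
K_i:=K\Big(\frac{x_0-X_i}{h}\Big),\qquad \widehat f_n(x_0):=\frac1{nh^p}\sum_{i=1}^nK_i,
$$
$$
\Lambda_n(y):=L(y|x_0)+\alpha_{x_0}(n/k)M_{x_0}(y),\qquad
\Sigma(y,y'):=L(y|x_0)+L(y'|x_0)-L(y\vee y'|x_0),
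$$
where $y\vee y'$ is the coordinatewise maximum. As in EGG, the Skorohod space $\mathcal D([0,T]^d)$ carries the supremum norm, and weak convergence in it is defined through outer expectations.

### 2.1 Marginal conditional distributions known

Define $V_i=(V_i^{(1)},\dots,V_i^{(d)})$ and, for every $y\in\mathbb R^d$, the indicator $I_i(y)$ by
$$
V_i^{(j)}:=\frac nk\big(1-F_j(Y_i^{(j)}|X_i)\big),\qquad I_i(y):=\mathbb 1\{V_i^{(j)}\le y_j\text{ for some }j\}.
$$
Let $\ell_n(y|x):=(n/k)\,\mathbb E[I_1(y)\mid X_1=x]$. The first lemma deals with the bias.

**Lemma 2.1** *Under the standing conditions,*
$$
\beta_n:=\sup_{x\in B_{x_0}(h)}\ \sup_{y\in[0,T]^d}|\ell_n(y|x)-\Lambda_n(y)|=o(m^{-1/2}).
$$

For a positive deterministic sequence $\varepsilon=\varepsilon_n$ and $y\in\mathbb R^d$, set
$$
G_i(y):=\frac1\varepsilon\int_0^\varepsilon I_i(y+s\mathbf 1)\,ds,\qquad \overline G_i(y):=\mathbb E[G_i(y)\mid X_i],
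$$
$$
Z_n(y):=\frac1{\sqrt m}\sum_{i=1}^nK_i\big(G_i(y)-\overline G_i(y)\big).
$$
The process $Z_n$ has continuous paths. On the cube $Q:=[-1,\lceil T\rceil+1]^d$ its modulus of continuity is
$$
\omega_n(\delta):=\sup\{|Z_n(y)-Z_n(y')|:\ y,y'\in Q,\ |y-y'|\le\delta\}.
$$

**Lemma 2.2** *Assume the standing conditions, $\varepsilon\ge1/m$ and $\varepsilon\to0$. Then*

*(i) $\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb E\,\omega_n(\delta)=0$;*

*(ii) $Z_n$ converges weakly in $C([0,T]^d)$ to a centered Gaussian process $Z$ with covariance $f(x_0)\|K\|_2^2\,\Sigma(y,y')$.*

The next theorem covers known margins, by taking $\widetilde V_i=V_i$. Its proof tolerates a small error in the $V_i$, however that error depends on the sample.

**Theorem 2.1** *Assume the standing conditions. Let $\widetilde V_1,\dots,\widetilde V_n$ be random vectors in $\mathbb R^d$ such that, for a deterministic sequence $\varepsilon=o(m^{-1/2})$,*
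$$
\mathbb P\big(|\widetilde V_i-V_i|\le\varepsilon\ \text{ for all } i \text{ with } X_i\in B_{x_0}(h)\big)\to1. \tag{1}
$$
*Put $\widetilde I_i(y):=\mathbb 1\{\widetilde V_i^{(j)}\le y_j\text{ for some }j\}$. Then the process*
$$
W_n(y):=\sqrt m\left(\frac{m^{-1}\sum_{i=1}^nK_i\widetilde I_i(y)}{\widehat f_n(x_0)}-\Lambda_n(y)\right),\qquad y\in[0,T]^d,
$$
*converges weakly in $\mathcal D([0,T]^d)$ to a tight centered Gaussian process with continuous paths and covariance $\|K\|_2^2\,\Sigma(y,y')/f(x_0)$.*

### 2.2 Marginal conditional distributions unknown

With a second bandwidth $c=c_n\to0$, the margins are estimated by
$$
\widehat F_{n,j}(s|x):=\frac{\sum_{l=1}^nK((x-X_l)/c)\,\mathbb 1\{Y_l^{(j)}\le s\}}{\sum_{l=1}^nK((x-X_l)/c)}.
$$
The estimator of EGG is $\check T_k(y|x_0)/\widehat f_n(x_0)$, where
$$
\check T_k(y|x_0):=\frac1{kh^p}\sum_{i=1}^nK_i\,\mathbb 1\Big\{1-\widehat F_{n,j}(Y_i^{(j)}|X_i)\le\frac kn\,y_j\text{ for some }j\Big\}.
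$$
Two further conditions are needed.

**Assumption $(\mathcal F_m)$.** *There are $\eta_{F_1},\dots,\eta_{F_d}>0$ such that $|F_j(s|x)-F_j(s|z)|\le H\|x-z\|^{\eta_{F_j}}$ for all $j$, all $s\in\mathbb R$ and all $x,z\in B_{x_0}(r)$.*

**Assumption $(\mathcal R_m)$.** *We have $c\to0$ and, for some $q>1$ and $0<\eta<\min_j\eta_{F_j}$,*
$$
n\sqrt{\frac{h^p}{k}}\;r_n\to0,\qquad\text{where}\quad r_n:=\max\left(\sqrt{\frac{|\log c|^q}{nc^p}},\ c^\eta\right).
$$

**Lemma 2.3** *Assume the standing conditions, $(\mathcal F_m)$ and $(\mathcal R_m)$. With probability tending to one,*
$$
\big|\widehat F_{n,j}(Y_i^{(j)}|X_i)-F_j(Y_i^{(j)}|X_i)\big|\le r_n\quad\text{for all } j \text{ and all } i \text{ with } X_i\in B_{x_0}(h).
$$

The main result follows at once.

**Theorem 2.2** *Assume the standing conditions, $(\mathcal F_m)$ and $(\mathcal R_m)$. Then*
$$
\left\{\sqrt{kh^p}\left(\frac{\check T_k(y|x_0)}{\widehat f_n(x_0)}-L(y|x_0)-\alpha_{x_0}\Big(\frac nk\Big)M_{x_0}(y)\right),\ y\in[0,T]^d\right\}
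$$
*converges weakly in $\mathcal D([0,T]^d)$ to a tight centered Gaussian process with continuous paths and covariance*
$$
\frac{\|K\|_2^2}{f(x_0)}\big(L(y|x_0)+L(y'|x_0)-L(y\vee y'|x_0)\big).
$$

**Remark.** Theorem 2.2 contains Theorem 2.3 of EGG, for every $T>0$. The estimator, the conclusion and $(\mathcal R_m)$ are the same. Their second order condition, with the continuity of $M$, and their conditions $(\mathcal L)$, $(\mathcal A)$, $(\mathcal F_m)$ imply ours. Their density is Hölder continuous, with exponent $\eta_f$, and bounded away from zero on $S_X$, which gives $(\mathcal D_0)$. Their kernel condition $(\mathcal K_2)$ includes $(\mathcal K_1)$. Their rate conditions imply $(\mathcal R)$, because $h^{\min(\eta_L,\eta_\alpha)}\le h^{\min(\eta_f,\eta_L,\eta_\alpha)}$ for $h\le1$. The rest of $(\mathcal K_2)$, the Hölder continuity and global bounds on $f$, and their condition (5) on the shape of $S_X$ are not needed.

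## References

[1] Billingsley, P. (1968). *Convergence of probability measures*. Wiley, New York.

[2] Dehling, H., Durieu, O. & Volný, D. (2009). New techniques for empirical processes of dependent data. *Stochastic Process. Appl.* **119**, 3699–3718.

[3] Drees, H. & Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multivariate Anal.* **64**, 25–47.

[4] Durieu, O. & Tusche, M. (2014). An empirical process central limit theorem for multidimensional dependent data. *J. Theoret. Probab.* **27**, 249–277.

[5] Einmahl, J. H. J., Krajina, A. & Segers, J. (2012). An M-estimator for tail dependence in arbitrary dimensions. *Ann. Statist.* **40**, 1764–1793.

[6] Escobar-Bach, M., Goegebeur, Y. & Guillou, A. (2018). Local estimation of the conditional stable tail dependence function. *Scand. J. Stat.* **45**, 590–617. (Numbering as in the version of November 8, 2017.)

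[7] Escobar-Bach, M., Goegebeur, Y. & Guillou, A. (2020). Bias correction in conditional multivariate extremes. *Electron. J. Stat.* **14**, 1773–1795.

[8] Gardes, L. & Girard, S. (2015). Nonparametric estimation of the conditional tail copula. *J. Multivariate Anal.* **137**, 1–16.

[9] Giné, E. & Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. Henri Poincaré Probab. Stat.* **38**, 907–921.

[10] Huang, X. (1992). *Statistics of bivariate extremes*. PhD Thesis, Erasmus University Rotterdam.

[11] Kallenberg, O. (2002). *Foundations of modern probability*, 2nd edn. Springer, New York.

[12] Marckert, J.-F. (2008). One more approach to the convergence of the empirical process to the Brownian bridge. *Electron. J. Stat.* **2**, 118–126.

[13] van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge University Press, Cambridge.

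[14] van der Vaart, A. W. & Wellner, J. A. (2007). Empirical processes indexed by estimated functions. *IMS Lecture Notes Monograph Series* **55**, 234–252.

## A Proofs

Throughout, $n$ is large, $\kappa:=\sup K$, and $C$ denotes constants that do not depend on $n$. By $(\mathcal D_0)$ we may shrink $r$ so that $0<b\le f\le C$ on $B_{x_0}(r)$ for some constant $b$. In particular $\mathbb P(X\in B_{x_0}(h))\le Ch^p$.

Since $e^t\le1+t+t^2$ for $|t|\le1$, independent random variables $\xi_l$ with $|\xi_l|\le1$ satisfy
$$
\mathbb E\exp\Big(\sum_l\xi_l\Big)\le\exp\Big(\sum_l\big(\mathbb E\xi_l+\mathbb E\xi_l^2\big)\Big). \tag{A.1}
$$

### A.1 Proof of Lemma 2.1

Uniformly in $x\in B_{x_0}(h)$ and $y\in[0,T]^d$, the second order condition and the uniform continuity of $M$ give
$$
\ell_n(y|x)=L(y|x)+\alpha_x(n/k)\big(M_{x_0}(y)+o(1)\big).
$$
As $M_{x_0}$ is bounded, $(\mathcal L)$ and $(\mathcal A)$ yield
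$$
\beta_n=O(h^{\eta_L})+O(h^{\eta_\alpha})+o\big(\alpha_{x_0}(n/k)\big),
$$
which is $o(m^{-1/2})$ by $(\mathcal R)$. ∎

### A.2 Proof of Lemma 2.2

Given $X_i$, each $V_i^{(j)}$ is uniform on $[0,n/k]$. If $I_i(y)\ne I_i(y')$, then some $V_i^{(j)}$ lies between $y_j$ and $y'_j$. Hence
$$
\mathbb E\big[|I_i(y)-I_i(y')|\,\big|\,X_i\big]\le d\,\frac kn\,|y-y'|,\qquad y,y'\in\mathbb R^d.
$$
Averaging over the shift gives
$$
\mathbb E\big[|G_i(y)-G_i(y')|\,\big|\,X_i\big]\le d\,\frac kn\,|y-y'|,\qquad
\mathbb E\big[|G_i(y)-I_i(y)|\,\big|\,X_i\big]\le d\,\frac kn\,\varepsilon. \tag{A.2}
$$
Moreover $G_i(y)=\phi\big(\min_j(V_i^{(j)}-y_j)/\varepsilon\big)$, where $\phi(t):=\min(1,\max(0,1-t))$. So $G_i$ takes values in $[0,1]$ and is Lipschitz with constant $1/\varepsilon$.

**Proof of (i).** Let $\rho:=|y-y'|>0$ and $\Gamma_i:=G_i(y)-G_i(y')$. Since $\varepsilon\ge1/m$,
$$
|\Gamma_i|\le\min(1,\rho/\varepsilon)\le\sqrt{\rho/\varepsilon}\le\sqrt{m\rho}.
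$$
The variables
$$
\xi_i:=\frac{K_i\big(\Gamma_i-\mathbb E[\Gamma_i\mid X_i]\big)}{2\kappa\sqrt{m\rho}}
$$
are therefore independent, centered and bounded by $1$ in absolute value. By $\Gamma_i^2\le|\Gamma_i|$ and (A.2),
$$
\sum_{i=1}^n\mathbb E\xi_i^2\le\frac{n}{4m\rho}\;\mathbb P(X\in B_{x_0}(h))\;d\,\frac kn\,\rho\le C.
$$
Applying (A.1) to $(\xi_i)$ and to $(-\xi_i)$, we obtain
$$
\mathbb E\exp\left(\frac{|Z_n(y)-Z_n(y')|}{2\kappa\sqrt{|y-y'|}}\right)\le C\qquad\text{for all } y\ne y'. \tag{A.3}
$$

Kolmogorov's criterion now applies; we include the argument. For an integer $s\ge0$, let $\Delta_s$ be the maximum of $|Z_n(y)-Z_n(y')|$ over the pairs in $Q\cap2^{-s}\mathbb Z^d$ with $|y-y'|=2^{-s}$. There are at most $C2^{sd}$ such pairs. By Jensen's inequality and (A.3),
$$
\exp\big(2^{s/2}\,\mathbb E\Delta_s/(2\kappa)\big)\le C2^{sd},\qquad\text{so}\qquad \mathbb E\Delta_s\le C(s+1)2^{-s/2}.
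$$
Let $\pi_s$ round each coordinate down to $2^{-s}\mathbb Z$. Then $\pi_sy\to y$ and $|\pi_{s+1}y-\pi_sy|\le2^{-s-1}$. Also, $|y-y'|\le2^{-s}$ implies $|\pi_sy-\pi_sy'|\le2^{-s}$. Telescoping and the continuity of $Z_n$ give $\omega_n(2^{-s})\le2\sum_{t\ge s}\Delta_t$. Thus
$$
\mathbb E\,\omega_n(2^{-s})\le C\sum_{t\ge s}(t+1)2^{-t/2},
$$
which proves (i).

**Proof of (ii).** Let $y,y'\in[0,T]^d$. We have $I_1(y)I_1(y')=I_1(y)+I_1(y')-I_1(y\vee y')$, and $\overline G_1(y),\overline G_1(y')\le d(T+\varepsilon)k/n$. Together with the second bound in (A.2), this gives
$$
\frac nk\,\mathrm{Cov}\big(G_1(y),G_1(y')\mid X_1=x\big)=\ell_n(y|x)+\ell_n(y'|x)-\ell_n(y\vee y'|x)+O(\varepsilon+k/n).
$$
By Lemma 2.1, the right-hand side tends to $\Sigma(y,y')$ uniformly in $x\in B_{x_0}(h)$. Therefore
$$
\begin{aligned}
\mathrm{Cov}\big(Z_n(y),Z_n(y')\big)&=\int K^2(u)\,\frac nk\,\mathrm{Cov}\big(G_1(y),G_1(y')\mid X_1=x_0-hu\big)\,f(x_0-hu)\,du\\
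&\to f(x_0)\|K\|_2^2\,\Sigma(y,y').
\end{aligned}
$$
The summands of $Z_n$ are independent, centered and bounded by $\kappa/\sqrt m\to0$. Lindeberg's theorem thus gives convergence of the finite-dimensional distributions to the stated Gaussian ones.

Continuous processes on a cube converge weakly in the supremum norm, to a continuous limit, if their finite-dimensional distributions converge and their moduli of continuity satisfy (i) (Kallenberg, 2002, Chapter 16). This proves (ii). ∎

### A.3 Proof of Theorem 2.1

Replacing $\varepsilon$ by $\max(\varepsilon,1/m)$ preserves both (1) and $\sqrt m\,\varepsilon\to0$. So we may assume that Lemma 2.2 applies with this $\varepsilon$.

Write $\widehat f:=\widehat f_n(x_0)$. Its mean is $\int K(u)f(x_0-hu)\,du\to f(x_0)$ and its variance is at most $C/(nh^p)\to0$. Hence $\widehat f\to f(x_0)$ in probability. Since $(k/n)\sum_iK_i=m\widehat f$, we have
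$$
\widehat f\,W_n(y)=\frac1{\sqrt m}\sum_{i=1}^nK_i\Big(\widetilde I_i(y)-\frac kn\Lambda_n(y)\Big). \tag{A.4}
$$

Let $y\in[0,T]^d$, and let $i$ be such that $K_i>0$, so that $X_i\in B_{x_0}(h)$. On the event in (1),
$$
I_i(y-\varepsilon\mathbf 1)\le\widetilde I_i(y)\le I_i(y+\varepsilon\mathbf 1).
$$
By monotonicity, $I_i(z)\le G_i(z)\le I_i(z+\varepsilon\mathbf 1)$ for all $z\in\mathbb R^d$. Consequently
$$
G_i(y-2\varepsilon\mathbf 1)\le\widetilde I_i(y)\le G_i(y+2\varepsilon\mathbf 1).
$$
Also, by (A.2) and the definition of $\beta_n$,
$$
\Big|\overline G_i(y\pm2\varepsilon\mathbf 1)-\frac kn\Lambda_n(y)\Big|\le\frac kn\,(3d\varepsilon+\beta_n).
$$
Insert the last two displays into (A.4), and put $R_n:=\widehat f\sqrt m\,(3d\varepsilon+\beta_n)$. On the event in (1) we obtain, simultaneously for all $y\in[0,T]^d$,
$$
Z_n(y-2\varepsilon\mathbf 1)-R_n\ \le\ \widehat f\,W_n(y)\ \le\ Z_n(y+2\varepsilon\mathbf 1)+R_n .
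$$
The points $y\pm2\varepsilon\mathbf 1$ lie in $Q$. Hence, with probability tending to one,
$$
\sup_{y\in[0,T]^d}\big|\widehat f\,W_n(y)-Z_n(y)\big|\le\omega_n(2\varepsilon)+R_n,
$$
and the right-hand side is $o_{\mathbb P}(1)$ by Lemmas 2.1 and 2.2(i).

By Lemma 2.2(ii), $\sup_{[0,T]^d}|Z_n|=O_{\mathbb P}(1)$. Since $\widehat f\to f(x_0)>0$ in probability, it follows that
$$
\sup_{y\in[0,T]^d}\big|W_n(y)-Z_n(y)/f(x_0)\big|=o_{\mathbb P}(1).
$$
A perturbation that tends to zero in probability does not change a weak limit (van der Vaart, 1998, Theorem 18.10). So $W_n$ converges weakly to $Z/f(x_0)$. This process has the stated covariance, and it is tight as a random element of $C([0,T]^d)$. ∎

### A.4 Proof of Lemma 2.3

Since $n/k\ge1$, Assumption $(\mathcal R_m)$ gives
$$
nh^pc^{2\eta}\le nh^pr_n^2\le\frac{n^2h^p}{k}\,r_n^2\to0.
$$
As $nh^p\to\infty$, for large $n$ we have
$$
r_n\le1\qquad\text{and}\qquad nh^p\le c^{-2\eta}. \tag{A.5}
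$$
For large $n$ we also have $h+c\le r$ and $Hc^{\eta_{F_j}}\le c^\eta/2\le r_n/2$ for every $j$.

Fix $i$, $j$ and a sign $\sigma\in\{-1,1\}$. Condition on $(X_i,Y_i^{(j)})=(x,s)$, where $x\in B_{x_0}(h)$. With $\theta:=r_n/(16\kappa)$, put for $l=1,\dots,n$
$$
w_l:=K\Big(\frac{x-X_l}{c}\Big),\qquad
\xi_l:=\theta w_l\Big[\sigma\big(\mathbb 1\{Y_l^{(j)}\le s\}-F_j(s|x)\big)-r_n\Big].
$$
Then $|\xi_l|\le2\theta w_l\le1$. If $\sum_l\xi_l<0$ for both signs, then $\sum_lw_l>0$ and $|\widehat F_{n,j}(s|x)-F_j(s|x)|<r_n$.

The $\xi_l$ with $l\ne i$ are independent. When $w_l>0$ we have $\|X_l-x\|\le c$, so $|F_j(s|X_l)-F_j(s|x)|\le r_n/2$ by $(\mathcal F_m)$. Hence, for $l\ne i$,
$$
\mathbb E\xi_l\le-\tfrac12\theta r_n\,\mathbb Ew_l,\qquad
\mathbb E\xi_l^2\le4\theta^2\kappa\,\mathbb Ew_l=\tfrac14\theta r_n\,\mathbb Ew_l,
$$
and
$$
\mathbb Ew_l=c^p\int K(u)f(x-cu)\,du\ge bc^p.
$$
Bound $\xi_i$ by $1$, and apply Markov's inequality and (A.1) to the other terms. With $a:=b/(128\kappa)$,
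$$
\mathbb P\Big(\sum_{l=1}^n\xi_l\ge0\ \Big|\ X_i=x,\ Y_i^{(j)}=s\Big)\le\exp\Big(1-\frac{(n-1)\,b\,c^pr_n^2}{64\kappa}\Big)\le\exp\big(1-a|\log c|^q\big).
$$

This bound does not depend on $(x,s)$. Integrate it over $\{X_i\in B_{x_0}(h)\}$ and sum over $i$, $j$ and $\sigma$. By (A.5), the probability that the assertion of the lemma fails is at most
$$
C\,nh^p\exp\big(-a|\log c|^q\big)\le C\exp\big(2\eta|\log c|-a|\log c|^q\big).
$$
This tends to zero because $q>1$ and $c\to0$. ∎

### A.5 Proof of Theorem 2.2

Take
$$
\widetilde V_i^{(j)}:=\frac nk\big(1-\widehat F_{n,j}(Y_i^{(j)}|X_i)\big),\qquad \varepsilon:=\frac nk\,r_n.
$$
Lemma 2.3 gives (1), and $\sqrt m\,\varepsilon=n\sqrt{h^p/k}\;r_n\to0$ by $(\mathcal R_m)$. Since $m^{-1}\sum_iK_i\widetilde I_i(y)=\check T_k(y|x_0)$, the result follows from Theorem 2.1. ∎
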